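# Sketching Tensors of Polynomial Degree in $\ell_p$: Tight Bounds on a Fixed Tree for $0<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree sketches estimate the Euclidean norm of a tensor in $(\mathbb R^d)^{\otimes q}$ using intermediate vectors whose dimension, the *width*, is polynomial in $q$. We determine the width needed for the entrywise $\ell_p$ norm, for each fixed $0<p<2$. On any fixed tree, for constant accuracy and all sufficiently large $q$, the optimal width is $2^{\Theta(\sqrt{q\log d})}$ when $\log d\le q$, and $(2\log d/q)^{\Theta(q)}$ otherwise.

The upper bound is an oblivious linear sketch with error $1\pm\epsilon$ and polynomial dependence on $1/\epsilon$. The best previous size we know of, for $p=1$, is $2^{O(q^2)}(q\log d/\epsilon)^{O(q)}$. The lower bound holds for every decoder and for adaptive measurements, and a weaker superpolynomial bound holds when the tree is random. The sketch reduces the space needed to test independence in a stream. It also approximates the total variation distance between two arbitrary probabilistic context-free grammars, on words of length $q$, in time subexponential in $q$ for a fixed alphabet.

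## 1. Introduction

The polynomial kernel of degree $q$ represents a point $x\in\mathbb R^d$ by the tensor $x^{\otimes q}$, which has $d^q$ entries. Tensor sketching replaces this tensor by a short vector that is linear in the tensor but can be computed from its factors. Ahle et al. [1] did this with polynomial dependence on $q$, by merging the factors along a binary tree. Song, Woodruff, Yu and Zhang [2] observed that a tensor power of a subspace embedding is again a subspace embedding. They used this to share one sketch among all the leaves.

These guarantees are Euclidean, and in the Euclidean norm the kernel trick already gives exact answers in polynomial time. Other norms have no such formula. For example, the $\ell_1$ distance between two product distributions is #P-hard to compute exactly [3]. A sketch is therefore more valuable in $\ell_p$. It is natural to ask whether trees give polynomial dependence on $q$ there too.

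We show that they do not, although they do give subexponential dependence, and we find the exponent. An $\ell_p$ sketch has to guess how spread out its input is. A tree has to make this guess separately for each group of modes. Our sketch stores every possible sequence of guesses. Our lower bound applies the tensorization principle of [2] to a loss: if each group loses a constant factor on a subspace, then these losses multiply.

## 2. Main Problem

Fix $0<p<2$. All implicit constants may depend on $p$, and $\log$ is base two. Running times count arithmetic operations. A tensor is a function $f:[d]^q\to\mathbb R$ with $d\ge2$, and $\|f\|_p^p=\sum_w|f(w)|^p$.

We identify each node of a binary tree $\mathcal T$ on the leaves $[q]$ with the set of leaves below it.

**Definition 1 (width).** Let $\Pi$ be a matrix whose rows are tensors. For $S\subseteq[q]$, let $\mathcal A_S\subseteq\mathbb R^{[d]^S}$ be the span of all slices obtained from a row of $\Pi$ by fixing the indices outside $S$. The *width* of $\Pi$ on $\mathcal T$ is the maximum of $\dim\mathcal A_S$ over the nodes $S$ of $\mathcal T$.

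At the root, this dimension is the rank of $\Pi$. Suppose $\Pi(x_1\otimes\cdots\otimes x_q)$ is computed by linear maps at the leaves and bilinear maps at the internal nodes, all with output dimension at most $W$. Then $\Pi$ has width at most $W$, however the maps are chosen or shared. This covers the sketches of [1, 2]. A Kronecker product $S_1\otimes\cdots\otimes S_q$ with $W$ rows has width at most $W$ on every tree.

**Goal:** find the least width of a random $\Pi$ such that, for every fixed $f$, the value $\|f\|_p^p$ can be estimated from $\Pi f$.

The answer is expressed through
$$
\psi=\psi(q,d)=\begin{cases}\sqrt{q\log d},&\log d\le q,\\[2pt] q\log\dfrac{2\log d}{q},&\log d>q.\end{cases}
$$
In all cases $\psi=O(\sqrt{q\log d})$ and $2^\psi\le(2\log d)^q$.

## 3. Prior Works

For $p=2$, width $O(q/\epsilon^2)$ suffices [1]. For $p>2$, even unstructured linear sketches need $d^{\Omega(q)}$ rows [4]. For $p<2$, a few rows of stable random variables suffice [5], but applying them to a product tensor directly takes time $d^q$.

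Structured $\ell_1$ sketches arose in streaming independence testing [6, 7]. The closest work is by Li, Woodruff and Yasuda [8]. They give a Kronecker sketch for $\ell_1$ with $2^{O(q^2)}(q\log d/\epsilon)^{O(q)}$ rows, improving the doubly exponential bound of [7]. We know of no earlier superpolynomial lower bound on the width for $p<2$.

A separate line of work reads a succinct description of the input instead of sketching it. Bhattacharyya, Cormode, Fu and Meel [9] approximate, in polynomial time, the total variation distance between two nonnegative weighted tree automata on the same tree. Their method does not give an oblivious sketch. General grammars also lie outside their setting, because a grammar sums over different parse trees.

Our proofs use several known ideas:

- subsampling at geometric rates [10, 8];
- guided sampling of a tree, in the spirit of [11];
- products of random signs [12] and point queries from random signs [13];
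- sensitivities of a subspace [14];
- hard inputs that mix many sparsity levels [15], and signals hidden in Gaussian noise [4].

## 4. Our Result

Our algorithm cuts the modes into $t$ blocks and views the coordinates of $f$ as the leaves of a trie of depth $t$. If the mass below every prefix were known, we could descend the trie and keep each prefix with probability roughly proportional to its mass. Few prefixes would be kept, so a short hash would suffice to tell them apart.

An oblivious sketch does not know these masses. However, after coarse rounding there are only $2^{O(\psi)}$ possible sequences of sampling rates along a path. We store a table for each sequence. The decoder then carries out the descent, choosing the correct table separately for each prefix.

**Theorem 2 (upper bound).** *Let $q\ge1$, $d\ge2$ and $\epsilon,\delta\in(0,1/2)$, and let $\mathcal T$ be any binary tree on $[q]$. For some*
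$$W=(2^{\psi}/\epsilon)^{O(1)}\log(1/\delta),$$
*there is a distribution over oblivious linear sketches $\Pi$ with at most $W$ rows and width at most $W$ on $\mathcal T$, with the following property. For every $f$, a decoder given $\Pi f$ returns $(1\pm\epsilon)\|f\|_p^p$ with probability at least $1-\delta$.*

*Moreover, $\Pi(x_1\otimes\cdots\otimes x_q)$ can be computed in time $W\sum_j\operatorname{nnz}(x_j)$, and the decoder runs in time $dW$.*

For the lower bound, a *$\kappa$-estimator* is a randomized algorithm that accesses $f$ only through linear measurements, possibly chosen adaptively. For every $f$, it must return a number in $[\|f\|_p^p,\kappa\|f\|_p^p]$ with probability at least $2/3$. Its running time and precision are unrestricted.

**Theorem 3 (lower bound).** *There are constants $c,C,q_0>0$, depending only on $p$, such that the following hold for $q\ge q_0$. Consider a $\kappa$-estimator whose matrix of measurements always has width at most $W$ on a tree $\mathcal T$.*

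1. *If $\mathcal T$ is fixed, then $\kappa W\ge2^{c\psi}$.*
2. *If $\mathcal T$ may depend on the random choices and on the answers, and $\log d\le q$, then $\kappa W\ge2^{c(q\log^2d)^{1/3}}$.*
3. *Suppose $\mathcal T$ may vary in this way, and the estimator only has to work on the span of $\{x^{\otimes q}:x\in\mathbb R^d\}$. If $d\ge q^C$, then $\kappa W\ge\min(d,2^q)^c$.*

Theorem 2 and part 1 show that the optimal width on a fixed tree is $2^{\Theta(\psi)}$ for constant accuracy. Part 3 shows that, even for the polynomial kernel, the width cannot be polynomial in $q$ and $\log d$.

Theorem 3 bounds width, and not the running time of arbitrary algorithms. Its hard inputs have large tensor rank, so it does not rule out smaller sketches for inputs promised to have low rank. For random trees and constant $d$, we leave a gap between $q^{1/3}$ and $q^{1/2}$ in the exponent.

## 5. Applications

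We give three applications. Their proofs are in Section 8.

**Polynomial kernels in $\ell_p$.** One sketch handles a whole subspace. The columns may be kernel features or arbitrary tensors, such as a regression target.

**Theorem 4.** *There is an oblivious sketch $\Pi$, with $(2^\psi n/\epsilon)^{O(1)}$ rows, such that the following holds for every $A\in\mathbb R^{d^q\times n}$ with probability at least $2/3$. From $\Pi A$, a decoder returns $(1\pm\epsilon)\|Ay\|_p^p$ simultaneously for all $y\in\mathbb R^n$. If $A=X^{\otimes q}$ has columns $x_i^{\otimes q}$, then $\Pi A$ can be computed in time $\operatorname{nnz}(X)\,(2^\psi n/\epsilon)^{O(1)}$.*

**Independence testing.** Here a stream of tuples defines an empirical joint distribution, and we compare it with the product of its marginals.

**Theorem 5.** *Given a stream of $n$ elements of $[d]^q$, one pass and $\operatorname{poly}(2^\psi,1/\epsilon,\log n)$ bits suffice to estimate the $\ell_1$ distance between these two distributions within a factor $1\pm\epsilon$, with probability at least $2/3$.*

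Compared with [8], this removes the factors $2^{O(q^2)}$ and $q^{O(q)}$, and replaces $\epsilon^{-O(q)}$ by $\epsilon^{-O(1)}$.

**Circuits and grammars.** Repeated squaring expresses $x^{\otimes q}$ by a small circuit. More generally, a *tensor circuit* starts from standard basis vectors. Each gate takes either the tensor product of two earlier gates or a linear combination of two earlier gates of equal degree. Negative coefficients are allowed.

**Theorem 6.** *Let a tensor circuit with $s$ gates compute a tensor $f$ of degree $q$. Then $\|f\|_p^p$ can be estimated within a factor $1\pm\epsilon$, with probability at least $2/3$, in time $(s+d)(2^\psi/\epsilon)^{O(1)}$.*

*In particular, take two probabilistic context-free grammars in Chomsky normal form, of total size $s$ and over $d$ letters, each conditioned on producing a word of length $q$. Their total variation distance can be estimated within a factor $1\pm\epsilon$ in time $\operatorname{poly}(s,d,1/\epsilon)\,2^{O(\sqrt{q\log d})}$. The grammars may be ambiguous.*

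## 6. The Sketch: Proof of Theorem 2

### 6.1 Parameters

Order the modes so that every node of $\mathcal T$ is an interval. Cut them into $t$ blocks of $L$ consecutive modes, padding the last block with modes whose index is fixed. We regard $f$ as a function on words in $\Sigma^t$, where $|\Sigma|=N=d^L$.

- If $\log d\le q$, take $L=\lceil\sqrt{q/\log d}\,\rceil$ and $t=\lceil q/L\rceil$. Let $B$ be the least power of two that is at least $N$, and let $\Lambda=t$.
- If $\log d>q$, take $L=1$, $t=q$, $B=2^q$ and $\Lambda=\lceil\log d\rceil$.

In both cases $B^\Lambda\ge N^t$.

A *profile* of length $j\le t$ is a sequence of integers $0=k_0\le k_1\le\cdots\le k_j\le\Lambda$. The total number of profiles is $P=\binom{\Lambda+t+1}{t}$. In the first case, $t,\log N=O(\psi)$ and $P\le2^{2t+1}$. In the second case, $P\le(4e\log d/q)^q$. Hence in both cases
$$M:=2^tBP\log N=2^{O(\psi)}.$$

For a prefix $u\in\Sigma^j$, let $f_u$ be the tensor $v\mapsto f(uv)$. Put $\mu(u)=\|f_u\|_p^p$ and $F=\mu(\emptyset)=\|f\|_p^p$. We assume $F>0$, since the decoder returns zero on the zero sketch. We often use $\|x\|_2^p\le\|x\|_p^p$.

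### 6.2 Sampling with a small state

Let $Q$ be a power of two. A *sampler* consists of independent random functions
$$h_j:\Sigma\to\mathbb Z_Q,\qquad U_j:\mathbb Z_Q\times\Sigma\to\{1,\dots,B^\Lambda\}\qquad(1\le j\le t).$$
Each function has uniform, pairwise independent values. The *state* of $v\in\Sigma^j$ is $\operatorname{st}(v)=\sum_{i\le j}h_i(v_i)$. The word $v$ *survives* a profile $k$ of length $j$ if
$$U_i(\operatorname{st}(v_{<i}),v_i)\le B^{\Lambda-k_i+k_{i-1}}\qquad\text{for all }i\le j.$$
This happens with probability exactly $B^{-k_j}$. It can be checked by reading $v$ once and remembering only the current state.

Let $g$ be a nonnegative function on prefixes, called the *guide*, and let $\tau>0$. Assign levels by setting $k(\emptyset)=0$ and
$$k(ua)=\min\{k\in[k(u),\Lambda]: B^kg(ua)\ge\tau\ \text{ or }\ k=\Lambda\}.$$
The levels of the prefixes of $v$ form its *own profile*. Call $v$ *kept* if it survives its own profile. Let $\mathcal K_j$ be the set of kept words of length $j$, and put
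$$Y_j=\sum_{v\in\mathcal K_j}B^{k(v)}\mu(v).$$

**Lemma 7.** *Let $g$ and $\tau$ be fixed independently of the sampler. Suppose that $g\ge\mu$ and that $\sum_{v\in\Sigma^j}g(v)\le\Gamma\tau$ for every $j$. Let $V=t(\Gamma+1)/\gamma$ and $Q\ge V^2/\gamma$. Then with probability at least $1-3\gamma$,*
$$\sum_{j=1}^t|\mathcal K_j|\le V\qquad\text{and}\qquad|Y_t-F|\le\sqrt{tB\tau F/\gamma}.$$

*Proof.* A word $v$ is kept with probability $B^{-k(v)}\le g(v)/\tau+B^{-\Lambda}$. Thus $\mathbb E|\mathcal K_j|\le\Gamma+1$, and the size bound fails with probability at most $\gamma$.

Call two distinct words of $\mathcal K_j$ with equal states a *collision*. The sets $\mathcal K_1,\dots,\mathcal K_j$ do not depend on $h_j$. Suppose there is no collision in $\mathcal K_{j-1}$. Then two words of $\mathcal K_j$ with the same last letter do not collide, and two with different last letters collide with probability $1/Q$. Sum over $j$, stopping once more than $V$ words have been kept. The probability that the size bound holds and a collision occurs is then at most $V^2/Q\le\gamma$.

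Now condition on the functions with index less than $j$. A child $v$ of $u\in\mathcal K_{j-1}$ is kept with probability $\pi_v=B^{k(u)-k(v)}$. Since $\sum_a\mu(ua)=\mu(u)$, the sequence $Y_j$ is a martingale with $Y_0=F$.

If $\pi_v<1$, the minimality of $k(v)$ gives $B^{k(v)}\mu(v)\le B^{k(v)}g(v)<B\tau$. If $\mathcal K_{j-1}$ has no collision, its children are kept pairwise independently. The conditional variance of $Y_j$ is then
$$\sum_v\pi_v(1-\pi_v)\big(B^{k(v)}\mu(v)\big)^2\le B\tau\,Y_{j-1}.$$
The martingale stopped at the first collision therefore has variance at most $tB\tau F$. Chebyshev's inequality finishes the proof. ∎

### 6.3 A crude linear guide

A *product sign* is a function $\sigma(w)=\prod_i\sigma_i(w_i)$, where the $\sigma_i:\Sigma\to\{\pm1\}$ are independent and each has uniform, four-wise independent values. For words of length at most $t$,
$$\mathbb E\langle\sigma,x\rangle^2=\|x\|_2^2,\qquad\mathbb E\langle\sigma,x\rangle^4\le3^t\|x\|_2^4.$$
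The second bound follows from the case of one block by induction and Minkowski's inequality; see also [12]. By the Paley–Zygmund inequality,
$$\Pr\big[|\langle\sigma,x\rangle|\ge\|x\|_2/2\big]\ge3^{-t}/2.\tag{1}$$

**Lemma 8.** *For $0\le j<t$ and $\beta\in(0,1/2)$, there is a random matrix $R_j$ with at most $K=M^{O(1)}\log(1/\beta)$ rows such that every $f\in\mathbb R^{\Sigma^{t-j}}$ satisfies*
$$\Pr\big[\|R_jf\|_2\ge\|f\|_p\big]\ge1-\beta,\qquad\mathbb E\|R_jf\|_2^p\le K\|f\|_p^p.$$

*Proof.* We treat $j=0$. The same proof works with fewer blocks.

Let $V_0=6t(24tB+1)$. One *trial* draws a sampler with $6V_0^2\le Q<12V_0^2$ and a product sign $\sigma$. For every profile $k$ of length $t$, it contributes the row
$$w\mapsto2(2V_0)^{1/p}\,B^{k_t/p}\,\mathbf 1[w\text{ survives }k]\,\sigma(w).$$
Let $R_0$ consist of $r=\lceil4\cdot3^t\ln(1/\beta)\rceil$ independent trials.

Put $x^{(k)}(w)=B^{k_t/p}\mathbf 1[w\text{ survives }k]f(w)$. Then $\mathbb E\|x^{(k)}\|_p^p=F$. Also $\mathbb E_\sigma|\langle\sigma,x^{(k)}\rangle|^p\le\|x^{(k)}\|_2^p\le\|x^{(k)}\|_p^p$. So the expectation bound holds with $K=8V_0rP$.

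For the other bound, apply Lemma 7 with $g=\mu$, $\gamma=1/6$ and $\tau=F/(24tB)$. With probability at least $1/2$, at most $V_0$ words are kept and $Y_t\ge F/2$. Some kept word $w$, with its own profile $k$, then has $|x^{(k)}(w)|^p\ge F/(2V_0)$. By (1), the corresponding entry of $R_0f$ has absolute value at least $F^{1/p}$ with conditional probability at least $3^{-t}/2$. Hence all $r$ trials fail with probability at most $\beta$. ∎

### 6.4 The sketch and its decoder

Set $\gamma=1/40$. Draw $R_0,\dots,R_{t-1}$ from Lemma 8 with $\beta=\gamma/(2N^t)$, and let $R_t$ be the scalar $1$. The guide is
$$g(v)=\|R_jf_v\|_2^p\qquad(v\in\Sigma^j).$$
Define
$$K_1=\frac{(t+1)PK}{\gamma},\qquad\Gamma=\frac{16tBK_1^2}{\gamma\epsilon^2},\qquad V=\frac{t(\Gamma+1)}{\gamma},\qquad\tau_0=\frac{\gamma\epsilon^2g(\emptyset)}{16tBK_1}.$$
Let $\eta$ be the largest inverse power of two satisfying $12\Gamma\eta\le\gamma$ and $V(40\eta/\epsilon)^p\le\epsilon/4$. Put $r_1=\lceil16\Gamma^{2/p}/\eta^2\rceil$ and $r_2=O(\log(PN^t))$. Draw a fresh sampler, with $Q$ the least power of two that is at least $V^2/\gamma$.

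**The sketch.** Store $R_0f$. For every profile $k$ of length $j\ge1$, and for each of $r_1r_2$ independent product signs $\sigma$, store the vector
$$\sum_{v\text{ survives }k}\sigma(v)\,x_{k,v},\qquad\text{where }x_{k,v}=B^{k_j/p}R_jf_v.\tag{2}$$
This is linear in $f$, and it has $(M/\epsilon)^{O(1)}$ rows.

**Point queries.** For a word $v$ that survives $k$, multiply (2) by $\sigma(v)$ and average over a group of $r_1$ signs. Let $\widehat y_{k,v}$ be the median of the Euclidean norms of the $r_2$ group averages. It estimates
$$y_{k,v}=\|x_{k,v}\|_2=(B^{k_j}g(v))^{1/p}.$$

**The decoder.** Compute $\tau_0$, and return zero if $\tau_0=0$. Draw $\zeta$ uniformly from $\{1,1+\eta,\dots,2\}$. Start by keeping the empty word.

For each kept word $u$ of length less than $t$ and each letter $a$, append the levels $k(u),k(u)+1,\dots,\Lambda$, one at a time, to the profile of $u$. For each resulting profile:

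- If $ua$ does not survive it, discard $ua$.
- If $ua$ survives it, and either $\widehat y\ge\zeta\tau_0^{1/p}$ or the level is $\Lambda$, keep $ua$ with this profile.
- Otherwise, try the next level.

Abort if more than $V$ nonempty words are kept. Return the sum of $\widehat y^{\,p}$ over the kept words of length $t$.

**Correctness.** By Lemma 8, a union bound and Markov's inequality, each of the following fails with probability at most $\gamma$:
$$g\ge\mu\text{ on all prefixes},\qquad\sum_vg(v)\le K_1F,\qquad\sum_k\sum_{v\text{ survives }k}y_{k,v}^p\le K_1F.$$
When all three hold,
$$K_1F\le\Gamma\tau_0\qquad\text{and}\qquad\tau_0\le\frac{\gamma\epsilon^2F}{16tB}.\tag{3}$$

Distinct words have uncorrelated signs. So a group average differs from $x_{k,v}$ by a vector of mean squared norm at most
$$\frac1{r_1}\sum_{v'\text{ survives }k}y_{k,v'}^2\le\frac{(\Gamma\tau_0)^{2/p}}{r_1}.$$
By Chebyshev's inequality and the median bound, except with probability $\gamma$, every surviving pair $(k,v)$ satisfies
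$$|\widehat y_{k,v}-y_{k,v}|\le\tfrac12\eta\,\tau_0^{1/p}.\tag{4}$$

At most $4\Gamma$ surviving pairs have $y_{k,v}^p\ge\tau_0/4$. Only these pairs can satisfy $|y_{k,v}/\tau_0^{1/p}-\zeta|\le\eta$, and each does so with probability at most $3\eta$ over $\zeta$. So, except with probability $12\Gamma\eta\le\gamma$, no pair does.

In that case every comparison made by the decoder agrees with the exact test $B^{k_j}g(v)\ge\tau$, where $\tau=\zeta^p\tau_0\in[\tau_0,4\tau_0]$. Raising the last level of a profile only makes survival harder. Hence the decoder keeps exactly the sets $\mathcal K_j$ of Section 6.2.

The guide and $\tau$ are independent of the fresh sampler. By Lemma 7 and (3), except with probability $3\gamma$, the decoder does not abort and $|Y_t-F|\le\epsilon F/2$.

Since $R_t=1$, we have $Y_t=\sum y^p$, summed over the kept words of length $t$. There are two cases for each such word.

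- If $y\ge20\eta\tau_0^{1/p}/\epsilon$, then (4) gives $|\widehat y^{\,p}-y^p|\le(3\epsilon/20)y^p$.
- Otherwise, $|\widehat y^{\,p}-y^p|\le(40\eta/\epsilon)^p\tau_0$.

The output therefore differs from $Y_t$ by at most
$$(3\epsilon/20)(3F/2)+V(40\eta/\epsilon)^pF\le\epsilon F/2.$$
The total failure probability is at most $8\gamma=1/5$. Taking the median over $O(\log(1/\delta))$ independent copies reduces it to $\delta$.

**Width and time.** To evaluate a row of (2) on a word, run the fresh sampler on the first $j$ blocks and then one sampler of $R_j$ on the remaining blocks. Signs, scalings and survival indicators are multiplied in along the way. Between blocks, only a state is remembered. Inside a block, the letters read so far are also remembered. This costs a factor $N\le M$, and only when $L>1$.

Thus every row of $\Pi$ has the form
$$\ell(w)=T_1(w_1)T_2(w_2)\cdots T_q(w_q),\tag{5}$$
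where $T_1$ is a row vector, $T_q$ is a column vector, and all dimensions are at most $Q'=(M/\epsilon)^{O(1)}$.

The slices of one row on an interval of modes span a space of dimension at most $Q'^2$. This proves the width bound. On a product tensor, the row equals $\prod_j\sum_ax_j(a)T_j(a)$, which proves the bound on the time to apply $\Pi$. For each copy, the decoder examines at most $(V+1)N(\Lambda+1)$ pairs, and $N\le\max(M,d)$. This completes the proof of Theorem 2. ∎

## 7. The Lower Bound: Proof of Theorem 3

Write $\operatorname{av}(\ell)$ for the average of $|\ell(w)|^p$ over all coordinates of $\ell$, and put $D=d^q$.

The proof has two parts. First, any estimator must respond to a random signal at a scale comparable to $\operatorname{av}(\ell)$. Second, a measurement of small width responds at an exponentially smaller scale.

### 7.1 Hiding a signal in noise

**Lemma 9.** *Consider a $\kappa$-estimator whose measurement matrix always has rank at most $m$. Let $z$ be a random tensor with $\|z\|_p=1$. Suppose that for every matrix $\Pi$ the estimator can produce, there is an event $\mathcal E_\Pi$ for $z$, of probability at least $0.99$, such that*
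$$\mathbb E\big[\mathbf 1_{\mathcal E_\Pi}|\langle\ell,z\rangle|^p\big]\le\beta\operatorname{av}(\ell)\qquad\text{for all $\ell$ in the row space of }\Pi.$$
*Then $1/\beta=O(\kappa m^2\log^2D)$.*

*Proof.* We may omit measurements that depend linearly on earlier ones.

*The noise.* Let $\rho=C_0m\log D$ for a large constant $C_0$. Draw independent scales $\xi(w)\in[1/D,1]$ with
$$\Pr[\xi(w)\ge x]=\min\{1,\rho/(Dx)\}\qquad(0<x\le1).$$
Let $Z(w)=\xi(w)^{1/p}G(w)$, where the $G(w)$ are independent standard Gaussians. Then $\mathbb E\|Z\|_p^p\le\rho(1+\ln D)$. So with probability at least $0.99$,
$$\|Z\|_p^p\le F_0:=100\rho(1+\ln D).$$
Given $\xi$, the measurement $\langle\ell,Z\rangle$ has variance $\|\ell\|_\xi^2:=\sum_w\xi(w)^{2/p}\ell(w)^2$.

*The noise covers a fixed subspace.* Call $\xi$ *good* for a subspace if $\operatorname{av}(\ell)\le8\|\ell\|_\xi^p$ for all $\ell$ in it.

Fix $\ell$ with $\operatorname{av}(\ell)=1$. The coordinates with $|\ell(w)|^p\ge1/2$ have total mass at least $D/2$. Each of them satisfies $\xi(w)|\ell(w)|^p\ge1/2$ with probability $\min\{1,2\rho|\ell(w)|^p/D\}$. Either one of these probabilities equals $1$, or their sum is at least $\rho$. Hence $\|\ell\|_\xi\ge2^{-1/p}$, except with probability $e^{-\rho}$.

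In a subspace of dimension at most $m$, the set $\{\operatorname{av}(\ell)=1\}$ lies in the Euclidean ball of radius $D^{1/p}$. It therefore has a Euclidean $2^{-1-1/p}$-net of size $D^{O(m)}$. Since $\|\cdot\|_\xi\le\|\cdot\|_2$, a union bound shows that $\xi$ is good for this subspace, except with probability $0.01\,D^{-m/p}$.

*Adaptivity.* Fix the estimator's random choices. Let $y$ be its sequence of answers and $\Pi_y$ the corresponding matrix. On a Gaussian input with mean $b$ and covariance $\Omega$, the density of $y$ is the density of
$$\mathcal N(\Pi_yb,\ \Pi_y\Omega\Pi_y^\top)\tag{6}$$
evaluated at $y$. This follows from the chain rule, because each row is determined by the earlier answers.

Given $\xi$, the covariance of $Z$ satisfies $D^{-2/p}I\preceq\Omega\preceq I$. By (6), the density of $y$ on input $Z$ is at most $D^{m/p}$ times its density on input $G$. On input $G$, the matrix $\Pi_y$ is independent of $\xi$. It follows that, on input $Z$, the scales $\xi$ are good for the row space of $\Pi_y$ with probability at least $0.99$.

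*The signal.* Draw $z$ independently of everything else, and put $a^p=6\kappa F_0$. We compare the inputs $Z$ and $Z+az$.

Orthonormalize the rows in order, with respect to $\|\cdot\|_\xi$, to obtain $\ell_1,\ell_2,\dots$. Put $\Delta_i=a\langle\ell_i,z\rangle$ and $G_i=\langle\ell_i,Z\rangle$. On input $Z$, given $\xi$, $z$ and the earlier answers, $\Delta_i$ is determined and $G_i$ is a standard Gaussian. By (6), the likelihood ratio of the answers under the two inputs, given $\xi$ and $z$, is
$$\exp\Big(\sum_i\Delta_iG_i-\tfrac12\sum_i\Delta_i^2\Big).$$

Suppose for a contradiction that $8ma^p\beta\le0.01/200^2$. On input $Z$, the signal $z$ is independent of $\xi$ and $\Pi_y$. When $\xi$ is good, the hypothesis gives
$$\mathbb E_z\Big[\mathbf 1_{\mathcal E_{\Pi_y}}\sum_i|\Delta_i|^p\Big]\le8ma^p\beta.$$
Markov's inequality then gives $\sum_i\Delta_i^2\le200^{-2}$ with overall probability at least $0.97$.

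Stop the martingale $\sum_i\Delta_iG_i$ just before $\sum_i\Delta_i^2$ would exceed $200^{-2}$. The stopped sum exceeds $0.05$ in absolute value with probability at most $0.01$. So on input $Z$, the likelihood ratio is at least $0.95$ with probability at least $0.96$.

On input $Z$, the estimator returns at most $\kappa F_0$ with probability at least $0.66$. On input $Z+az$, it therefore does so with probability at least $0.95\cdot0.62>1/2$. But with probability at least $0.99$,
$$\|Z+az\|_p^p\ge a^p/2-F_0>\kappa F_0,$$
and then such an output is wrong. This contradicts the success probability $2/3$. Hence $1/\beta=O(ma^p)=O(\kappa m^2\log^2D)$. ∎

### 7.2 The loss in one group

A *flat vector* in $\mathbb R^N$ is a random vector $z=|J|^{-1/p}\sum_{i\in J}\varepsilon_ie_i$ with nonempty support $J$ and two properties. Given $|J|$, each coordinate lies in $J$ with probability $|J|/N$. Given $J$, the signs satisfy $\mathbb E\,\varepsilon_i\varepsilon_{i'}=0$ for $i\ne i'$.

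We also use Auerbach bases. Every subspace has a basis with $\|b_j\|_p=1$ in which every $\ell$ with $\|\ell\|_p=1$ has coefficients in $[-1,1]$. To see this, maximize the absolute determinant over tuples of unit vectors and apply Cramer's rule. The argument also works for $p<1$.

**Lemma 10.** *Let $\mathcal A\subseteq\mathbb R^N$ have dimension at most $r$, let $z$ be flat, and let $H\ge1$. Put*
$$\chi=\sup_{x>0}\Pr[x\le|J|\le H^2x].$$
*There is an event $\mathcal E$, of probability at least $1-r^2/H$, such that*
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\langle\ell,z\rangle|^p\big]\le(\chi+H^{p/2-1})\operatorname{av}(\ell)\qquad\text{for all }\ell\in\mathcal A.$$
*In addition, $\mathbb E|\langle\ell,z\rangle|^p\le\operatorname{av}(\ell)$ for every $\ell\in\mathbb R^N$.*

*Proof.* Normalize so that $\operatorname{av}(\ell)=1$, and put $c_i=|\ell(i)|^p/|J|$. Averaging over the signs gives
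$$\mathbb E_\varepsilon|\langle\ell,z\rangle|^p\le\Big(\sum_{i\in J}c_i^{2/p}\Big)^{p/2}\le\sum_{i\in J}c_i.\tag{7}$$
The last expression has mean $1$. This proves the final assertion.

Let $s_i$ be the supremum of $|\ell'(i)|^p/\operatorname{av}(\ell')$ over nonzero $\ell'\in\mathcal A$. An Auerbach basis gives $s_i\le Nr\sum_j|b_j(i)|^p$. Therefore $\sum_is_i\le Nr^2$.

Let $\mathcal E$ be the event that $s_i\le H|J|$ for all $i\in J$. Given $|J|$, at most $Nr^2/(H|J|)$ coordinates violate this bound. So $\Pr[\mathcal E]\ge1-r^2/H$.

On $\mathcal E$, split the middle expression of (7) into two parts, using the subadditivity of $x\mapsto x^{p/2}$.

- The coordinates with $s_i/H\le|J|\le Hs_i$ contribute at most the sum of their $c_i$. Its expectation is at most $\sum_i(|\ell(i)|^p/N)\chi=\chi$.
- The remaining coordinates have $c_i\le s_i/|J|<1/H$. They contribute at most $H^{p/2-1}(\sum_{i\in J}c_i)^{p/2}$. By Jensen's inequality, its expectation is at most $H^{p/2-1}$. ∎

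The restriction $p<2$ enters through the last bound.

### 7.3 The losses multiply

**Lemma 11.** *For every binary tree on $[q]$ and every integer $1\le L\le q$, there are $t\ge q/(4L)$ disjoint sets of modes, each of size at least $L$, that depend only on the tree and $L$. If $\Pi$ has width at most $W$ on the tree, each of these sets $S$ has $\dim\mathcal A_S\le W^2$.*

*Proof.* Call a node *big* if it has at least $L$ leaves. Take each of the $b$ minimal big nodes as a set. Each has fewer than $2L$ leaves.

The big nodes with exactly one big child form at most $2b-1$ chains. Every remaining leaf lies in a subtree with fewer than $L$ leaves that hangs from one of these chains. Along each chain, greedily combine consecutive hanging subtrees into sets of size in $[L,2L)$. Fewer than $L$ leaves are left over on each chain. Thus $q\le2Lt+(2b-1)L\le4Lt$.

Each set is either a node or a difference $S_1\setminus S_2$ of nested nodes. In the second case, each basis element of $\mathcal A_{S_1}$, viewed as a matrix indexed by $S_2$ and $S_1\setminus S_2$, has rank at most $\dim\mathcal A_{S_2}$. Hence $\dim\mathcal A_{S_1\setminus S_2}\le W^2$. ∎

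Suppose we have $t$ disjoint groups of modes, each with slice space of dimension at most $qW^2$. Let $z$ be a product of independent flat vectors, one on each group and one on the remaining modes. Set
$$H=(100q^2W^4\log D)^{2/(2-p)},\qquad\nu=\log(2\kappa W\log D).$$
Then $\log H=O(\nu)$. The $t$ events of Lemma 10 hold together with probability at least $0.99$. Let $\chi$ bound the quantity in Lemma 10 for every group, and put
$$\theta=\chi+\frac1{100\log D}.$$

Contract an element $\ell$ of the row space with the factors of $z$, one group at a time. Whatever vectors have been used so far, the slices on the next group $S$ still lie in $\mathcal A_S$. Apply Lemma 10 to these slices and average over the other indices. Each group multiplies the expected value of $\operatorname{av}$, on its event, by at most $\theta$. The remaining modes multiply it by at most $1$.

So the hypothesis of Lemma 9 holds with $\beta=\theta^t$ and $m\le W$. We conclude that
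$$t\log(1/\theta)=O(\nu).\tag{8}$$

In the rest of the proof, $\lambda=\log d$.

**Proof of part 1.** Use the groups from Lemma 11. On each group, take a uniformly random support of size $2^k$ with independent signs, where $k$ is uniform on $\{0,\dots,\lfloor L\lambda\rfloor\}$. On the remaining modes, take a random basis vector. Then $\chi\le(1+2\log H)/(L\lambda)$. By (8), for $x=C_1\nu$ with a suitable constant $C_1$,
$$t\log(L\lambda/x)\le x.\tag{9}$$

Suppose $\lambda\le q$, and take $L=\lceil\sqrt{q/\lambda}\,\rceil$. Then $L\lambda\ge\psi$ and $t\ge\psi/8$. Either $x\ge\psi/2$, or the logarithm in (9) is at least $1$. In both cases $x\ge\psi/8$.

Suppose $\lambda>q$, and use the $q$ individual modes as groups, so that $L=1$ and $t=q$. Put $u=2\lambda/q$. If $x\ge q\sqrt u/2$, then $x\ge(q/4)\log u$. Otherwise $\lambda/x\ge\sqrt u$, and (9) gives $x\ge(q/2)\log u$. In both cases $x\ge\psi/4$.

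Thus $\nu=\Omega(\psi)$. It remains to remove the term $\log(2\log D)$ from $\nu$. In the first case it equals $1+2\log\psi$, and $\psi\ge\sqrt q$. In the second case it is at most $(1+2\log q)\psi/q$. So it is negligible for $q\ge q_0$, and $\log(\kappa W)=\Omega(\psi)$. ∎

**Proof of part 2.** We now need a signal that does not depend on the tree. Let $z=z_1\otimes\cdots\otimes z_q$ with independent factors. With probability $1/2$, the factor $z_j$ is a uniformly random signed basis vector. Otherwise it has independent entries $\pm d^{-1/p}$.

On any group of $L'\ge L$ modes, the product of the factors is flat, with support size $d^{\mathrm{Bin}(L',1/2)}$. Every value of this binomial has probability at most $1/\sqrt L$. Hence
$$\chi\le\frac{1+2\log H/\lambda}{\sqrt L}.$$
Lemma 9 allows the event, and therefore the groups, to depend on $\Pi$. So (8) still applies.

Put $\psi_*=(q\lambda^2)^{1/3}\ge\lambda$, and suppose that $\nu\le\psi_*$. Choose $L=\lceil(C_2\psi_*/\lambda)^2\rceil$, with $C_2$ large enough that $\theta\le1/2$. Since $L=O(q^{2/3})$, we have $L\le q$ for $q\ge q_0$. Then $t\ge q/(4L)=\Omega(\psi_*)$, and (8) gives $\nu=\Omega(\psi_*)$. The term $\log(2\log D)\le1+3\log\psi_*$ is again negligible. ∎

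**Proof of part 3.** By restricting to fewer coordinates, we may assume that $d\le2^q$. Choose $q$ disjoint ranges of $d'=\lfloor d/q\rfloor$ coordinates each.

Given $f\in(\mathbb R^{d'})^{\otimes q}$, place its $j$-th mode in the $j$-th range, sum over all $q!$ permutations of the modes, and scale by $(q!)^{-1/p}$. The summands have disjoint supports. So this is a linear $\ell_p$ isometry into the symmetric tensors, which form the span of the tensors $x^{\otimes q}$.

Composing the estimator with this map gives a $\kappa$-estimator on $(\mathbb R^{d'})^{\otimes q}$. Its measurement matrix has rank at most $W$. A slice of a new measurement on a single mode is a combination of restrictions of old single-mode slices. These new slices therefore span a space of dimension at most $qW$.

Single modes are nodes of every tree. So (9) applies with $L=1$, $t=q$ and $\log d'\ge\lambda/2$ in place of $\lambda$. It gives either $x\ge\lambda/4$ or $x\ge q\ge\lambda$. Hence $\nu=\Omega(\lambda)$. Finally, $\log(2q\log d')\le1+2\log q\le3\lambda/C$, which is negligible when $C$ is large. ∎

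## 8. Proofs of the Applications

**Proof of Theorem 4.** Let $b_1,b_2,\dots$ be an Auerbach basis of the column space of $A$, and draw $R=R_0$ from Lemma 8. With probability at least $0.9$,
$$\sum_i\|Rb_i\|_2\le K':=n(10nK)^{1/p}.$$

Divide the coefficient cube $[-1,1]^n$ into cells of side $1/(2K')$. From each cell that meets the $\ell_p$ unit sphere, choose one point of that sphere. There are at most $(4K'+1)^n$ such points. Since $K=M^{O(1)}\log(1/\beta)$, we can take $\log(1/\beta)=(nM)^{O(1)}$ so that all of them satisfy $\|Rf\|_2\ge1$ with probability at least $0.9$. When both events hold,
$$\tfrac12\|Ay\|_p\le\|RAy\|_2\le K'\|Ay\|_p\qquad\text{for all }y.$$

The decoder knows $RA$. Given $y$, it returns zero if $RAy=0$, and otherwise scales $y$ so that $\|RAy\|_2=1$. It rounds $RAy$ in a fixed orthonormal basis of the column space of $RA$, to multiples of $\eta'/n$. This produces $y'$ with
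$$\|A(y-y')\|_p\le2\eta'K'\|Ay\|_p.$$
For $1/\eta'=(K'/\epsilon)^{O(1)}$, it follows that $\|Ay'\|_p^p=(1\pm\epsilon/3)\|Ay\|_p^p$.

There are at most $(3n/\eta')^n$ possible tensors $Ay'$, and they depend only on $R$ and $A$. Append to $R$ an independent sketch from Theorem 2, with error $\epsilon/3$ and $\delta=0.1(3n/\eta')^{-n}$. With probability at least $0.9$, it is correct on all of these tensors. The time bound follows from (5), which also holds for the rows of $R$. ∎

**Proof of Theorem 5.** Let $f$ count the tuples in the stream, and let $f_1,\dots,f_q$ count their individual coordinates. We must estimate
$$n^{-q}\,\|n^{q-1}f-f_1\otimes\cdots\otimes f_q\|_1.$$
Maintain $\Pi f$. For each row (5) and each mode $j$, also maintain the matrix $\sum_af_j(a)T_j(a)$. At the end, the products of these matrices give $\Pi(f_1\otimes\cdots\otimes f_q)$, and we decode the difference.

For $p=1$, all entries of the matrices $T_j(a)$ are integers with $(M/\epsilon)^{O(1)}$ bits. The hash functions need only pairwise or four-wise independence, so their seeds satisfy the same bound. The factor $1/2$ in (4) leaves room to compute the decoder's square roots with finite precision. ∎

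**Proof of Theorem 6.** We evaluate the circuit on matrices, as in noncommutative identity testing [16]. Use a tree whose leaves are in the natural order, and fix a row (5). For each gate $G$ of degree $e$ and each offset $0\le i\le q-e$, compute
$$\sum_wG(w)\,T_{i+1}(w_1)\cdots T_{i+e}(w_e).$$
A linear gate takes a linear combination of two such matrices. A product gate multiplies two of them, at consecutive offsets. This computes $\Pi f$ in time $s\,(M/\epsilon)^{O(1)}$, and Theorem 2 applies.

For a grammar, introduce one gate for each nonterminal and each length at most $q$, summing over the rules and the split points. This gives a circuit with $O(sq^2)$ gates for the probabilities of the words of length $q$. The same recursion on scalars gives their sum, which is the normalizing constant. Subtract the two normalized circuits and take $p=1$. ∎
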